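\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\EffRank}{EffRank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bfseries Riemannian Attention and Rank Collapse:\\[4pt]
A Sharp Threshold and a Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
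\noindent
Attention averages tokens, and repeated averaging drives deep networks toward rank one. Song (2026) asked whether per-token Riemannian metrics in the attention scores can prevent this. We answer the question for unmasked attention with identity values and no feed-forward layers. \textbf{(1)}~Without normalization they cannot: for bounded weights, however large, the tokens merge doubly exponentially fast. \textbf{(2)}~With LayerNorm, tokens in an open hemisphere are known to collapse under all bounded scores. We prove that this is the \emph{only} obstruction. One rank-one metric, shared by all layers and computed by a two-layer MLP of polynomial size, keeps every token within $\eps$ of its input at \emph{every} depth, for all but an arbitrarily small fraction of the remaining inputs. Residual connections are not needed. For $L$ random tokens on the unit sphere of $\R^d$, collapse is therefore unavoidable below $L=2d$ and avoidable above it, with effective rank at least $d/3$ at all depths. \textbf{(3)}~The hemisphere is also the only obstruction to computation. Let $d\ge4$ and $L\ge d+2$. Every measurable permutation-equivariant map between configurations that surround the origin can be approximated in probability by iterating \emph{one} rank-one Riemannian head with a small residual step, and the output remains correct under all further layers. These are existence results; whether training finds such metrics is not addressed.
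\end{abstract}

\section{Introduction}

A softmax attention matrix is positive and row-stochastic, so it pulls each token toward the others. Dong et al.\ \cite{dong} showed that stacks of such layers lose rank with depth. Adding residual connections and normalization does not remove the effect. In the standard continuous-depth model, with isotropic dot-product scores and identity values, almost every input collapses to a single point \cite{markdahl,criscitiello,perspective}.

Is the cause the averaging, or the Euclidean geometry that chooses the weights? Song \cite{song} proposed to give each token a learned metric $I+UU^\top$, and posed as the central open problem whether such metrics can prevent collapse. They change the scores but leave the attention matrix row-stochastic. The underlying question is thus how much a network can do when it controls \emph{only the weights of an average}.

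\paragraph{Contributions.} The answer depends on whether the tokens are normalized and whether they surround the origin.

\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item \textbf{Pure stacks} (Section~\ref{sec:pure}): Every Riemannian stack with bounded weights collapses at a cubic rate (Proposition~\ref{prop:pure}). This short argument gives a negative answer to the problem as posed in \cite{song}.

\item \textbf{A sharp threshold} (Section~\ref{sec:threshold}): With normalization, an explicit rank-one metric preserves the whole representation at all depths (Theorem~\ref{thm:preserve}). It can be added to any bounded sequence of dot-product heads. This determines the largest probability with which any bounded scores can avoid collapse (Corollary~\ref{cor:threshold}). No shared dot-product head preserves inputs in this sense, even with unbounded weights (Proposition~\ref{prop:flat}).

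\item \textbf{Universality} (Section~\ref{sec:universal}): A single Riemannian head, repeated indefinitely, can compute and hold any equivariant map between configurations that surround the origin (Theorem~\ref{thm:universal}). The restriction on the outputs is necessary.
\end{enumerate}

\section{Background: Normalized Stacks and the Hemisphere Obstruction}
\label{sec:background}

\subsection{The Model}

\begin{definition}[Riemannian head \cite{song}]
Let $q(h)=W_Qh$ and $k(h)=W_Kh$, and fix $\tau>0$. Let $U(h)$ be a matrix with $r$ columns computed by a \emph{MetricNet}, meaning a two-layer SiLU network of any width. The score of the key $h'$ for the query $h$ is
\begin{equation}\label{eq:score}
s(h,h')=-\frac1\tau\,v^\top\Big(I+\frac{U(h)U(h)^\top+U(h')U(h')^\top}{2}\Big)v,\qquad v=q(h)-k(h').
\end{equation}
The attention matrix is $A_{ij}=\softmax_j s(h_i,h_j)$. The head has \emph{rank one} if $r=1$.
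\end{definition}

We take hidden size $d+1$ and orthonormal coordinates whose last axis is the all-ones direction. LayerNorm with a suitable constant gain and shift is then $(z,t)\mapsto(N(z),1)$, where $N(z)=z/|z|$. Normalized states have the form $h=(x,1)$ with $x$ in the unit sphere $\Sph\subset\R^d$, and we write scores as functions of $x$. Up to row constants, which softmax ignores, a \emph{dot-product head} has scores $(Bx+b)\cdot y$. Its \emph{size} is $\max_{x\in\Sph}|Bx+b|$.

\begin{definition}[Normalized stack]
A \emph{normalized stack} maps $X^{(0)}=X\in\Sph^L$ to $X^{(1)},X^{(2)},\dots$ by
\begin{equation}\label{eq:layer}
x_i^{(\ell+1)}=N\Big((1-\eta)\,x_i^{(\ell)}+\eta\sum_jA^{(\ell)}_{ij}x_j^{(\ell)}\Big).
\end{equation}
The step $\eta=\eta_i^{(\ell)}\in(0,1]$ may depend on the token and the layer, subject to $\sum_\ell\min_i\eta_i^{(\ell)}=\infty$. A token stays in place if the argument of $N$ vanishes.
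\end{definition}

The step $\eta=1$ is attention without a residual connection, and $\eta=\frac12$ is the usual post-norm layer. The pre-norm update $z_i\leftarrow z_i+\sum_jA_{ij}x_j$, with $x_i=N(z_i)$, corresponds to $\eta_i=1/(1+|z_i|)$. As $\eta\to0$ one obtains the continuous-depth model of \cite{perspective},
\begin{equation}\label{eq:ode}
\dot x_i=P_{x_i}\sum_jA_{ij}x_j,\qquad P_x=I-xx^\top .
\end{equation}
For $d\ge3$ and scores $\beta\,x\cdot y$ with $\beta\ge0$, almost every solution of \eqref{eq:ode} converges to a configuration of equal tokens \cite{markdahl,criscitiello,perspective}.

We write $\|X-Y\|=\max_i|x_i-y_i|$ and $\EffRank(X)=\|X\|_F^2/\|X\|_{\mathrm{op}}^2$.

\subsection{The Hemisphere Obstruction}

\begin{definition}[Margin]
The \emph{margin} of $X\in\Sph^L$ is $\delta(X)=\min_{|v|=1}\max_j v\cdot x_j$. We say that $X$ \emph{surrounds the origin} if $\delta(X)>0$, and write $\Omega$ for the set of such $X$.
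\end{definition}

The margin is $1$-Lipschitz. It is positive exactly when the origin is interior to the convex hull of the tokens, and negative exactly when the tokens lie in an open hemisphere. The set $\{\delta=0\}$ has measure zero. The next fact is known \cite{lifting,perspective,wu}; we prove it in the form we need.

\begin{proposition}[Hemisphere Collapse]\label{prop:hemi}
If $\delta(X)<0$ and the scores are bounded uniformly over the layers, then $\max_{i,j}|x_i^{(\ell)}-x_j^{(\ell)}|\to0$ and $\EffRank(X^{(\ell)})\to1$.
\end{proposition}

\begin{proof}
Let the scores be bounded by $M$, and choose a unit vector $e$ with $e\cdot x_i\ge c>0$ for all $i$. Averaging and normalizing preserve these inequalities. Put $y_i=x_i/(e\cdot x_i)$. Each layer replaces $y_i$ by a convex combination of the $y_j$ whose coefficients are all at least $c\eta_ie^{-2M}/L$. The diameter of the $y_i$ therefore shrinks by the factor $1-ce^{-2M}\min_i\eta_i$.
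\end{proof}

\section{Pure Stacks: No Bounded Metric Prevents Collapse}
\label{sec:pure}

The conjectures of \cite{song} concern the unnormalized recursion $H^{(\ell+1)}=A^{(\ell)}H^{(\ell)}$. Let $\mathcal C$ be the convex hull of the input tokens and $D_\ell$ the diameter of the tokens at layer $\ell$.

\begin{proposition}[Cubic Collapse for Arbitrary Scores]\label{prop:pure}
Suppose that the scores are $C^2$, with $\|\nabla_h\nabla_{h'}s_\ell\|_{\mathrm{op}}\le\Gamma_\ell$ on $\mathcal C\times\mathcal C$ and $\Gamma_\ell=o(\log\ell)$. Then $D_\ell\le\exp(-c\,3^\ell)$ for some $c>0$ and all large $\ell$. If $0\notin\mathcal C$, then $\EffRank(H^{(\ell)})\to1$.
\end{proposition}

\begin{proof}
The convex hulls are nested. Integrating the mixed derivative gives
\[
|s_{ij}-s_{ik}-s_{i'j}+s_{i'k}|\le\Gamma_\ell D_\ell^2 .
\]
Hence $\log(A_{ij}/A_{i'j})$ varies with $j$ by at most $\Gamma_\ell D_\ell^2$. It is nonnegative for some $j$, so $A_{ij}\ge e^{-\Gamma_\ell D_\ell^2}A_{i'j}$ for all $j$. Any two rows thus share this much mass, and
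\[
D_{\ell+1}\le\big(1-e^{-\Gamma_\ell D_\ell^2}\big)D_\ell\le\Gamma_\ell D_\ell^3 .
\]
For large $\ell$ the first factor is at most $1-\ell^{-1/2}$, so $\ell D_\ell\to0$. The second inequality gives $(\ell+1)D_{\ell+1}\le(\ell D_\ell)^3$ for large $\ell$, which proves the rate. Finally, the tokens converge to a common point of $\mathcal C$.
\end{proof}

\begin{remark}
Riemannian heads of a fixed width with bounded weights have $\Gamma_\ell=O(1)$. For them, the conclusion of Conjectures~3.4 and~3.6 of \cite{song} fails on every input with linearly independent rows, whatever the strength, diversity, or contrast of the metrics on that input. Those conjectures can survive only if their hypotheses are imposed at every layer, forcing the weights to diverge.

The condition $o(\log\ell)$ is sharp, and flat scores already show this. Under the scores $-C\log(\ell+2)|h-h'|^2$, tokens that are $\rho$ apart move by at most $LD_0(\ell+2)^{-C\rho^2}$ in layer $\ell$. For large $C$ their total displacement is arbitrarily small.
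\end{remark}

\section{Normalized Stacks: Preservation at Every Depth}
\label{sec:threshold}

Normalization changes the answer for the following reason. If $X$ surrounds the origin, then every tangent direction at $x_i$ has another token on its positive side. A token can therefore advance in any direction by choosing which tokens to attend to.

\subsection{Rank-One Metrics as Nonlinear Queries}

\begin{lemma}[Query Simulation]\label{lem:simulate}
Let $a:\Sph\to\R^d$ be continuous, $M\ge1$ and $0<\zeta\le1$. There are $W_K$ and a rank-one factor $U$ with the following property. For every dot-product head of size at most $M$ there is a $W_Q$ such that, up to row constants, the score \eqref{eq:score} is
\[
(Bx+b)\cdot y+a(x)\cdot y+e(x,y),\qquad|e|\le\zeta,
\]
and is exactly $(Bx+b)\cdot y$ when $U$ is replaced by $0$. The conclusion tolerates a uniform error in $U$ that is inverse polynomial in $M$, $\max|a|$, $1/\zeta$ and $\tau^{\pm1}$. In particular, $U$ can be taken to be a MetricNet.
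\end{lemma}

\begin{proof}
Put $p(x)=\frac\tau2(Bx+b)$ and, for $\lambda,R>0$,
\begin{equation}\label{eq:U}
q(x)=(\lambda p(x),1),\qquad k(y)=(y/\lambda,0),\qquad
U(x)=\sqrt\tau\Big(\frac{\lambda a(x)}R,\;R+\frac{a(x)\cdot x}R\Big).
\end{equation}
Both $q$ and $k$ are linear in the hidden state. Let $v=q(x)-k(y)$. Since $|y|=1$, the term $-|v|^2/\tau$ equals $(Bx+b)\cdot y$ plus a function of $x$. Moreover,
\begin{align*}
U(x)\cdot v&=\sqrt\tau\,(R+E_1/R), & E_1&=a(x)\cdot(x-y)+\lambda^2a(x)\cdot p(x),\\
U(y)\cdot v&=\sqrt\tau\,(R+E_2/R), & E_2&=\lambda^2a(y)\cdot p(x).
\end{align*}
The metric therefore adds $-R^2-E_1-E_2-(E_1^2+E_2^2)/(2R^2)$ to the score. The first two terms equal $a(x)\cdot y$ plus a function of $x$. The rest is at most $\zeta/2$ in absolute value once $1/\lambda$ and $R$ are polynomially large. The score is quadratic in $U$ with polynomially bounded coefficients, which gives the tolerance.
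\end{proof}

We say that the dot-product head has been \emph{equipped with} $U$. We also use the elementary bound
\begin{equation}\label{eq:softmax}
\sum_j\pi_ju_j\ge\max_ju_j-\log L\qquad\text{for }\pi=\softmax(u_1,\dots,u_L).
\end{equation}
It holds because the left side plus the entropy of $\pi$ equals $\log\sum_je^{u_j}$.

\subsection{The Preservation Theorem}

\begin{theorem}[Depth-Uniform Preservation]\label{thm:preserve}
Let $d,L\ge2$, $M\ge1$ and $\delta,\sigma,\eps,\gamma\in(0,1)$. There is a random rank-one MetricNet $U$, with width and weights polynomial in $d,L,M,\tau^{\pm1}$ and $1/(\delta\sigma\eps\gamma)$, such that the following holds. Let $X$ satisfy $\delta(X)\ge\delta$ and $x_i\cdot x_j\le1-\sigma$ for $i\ne j$. Then, with probability at least $1-\gamma$ over $U$,
\[
\sup_{\ell\ge0}\|X^{(\ell)}-X\|\le\eps
\]
for every choice of steps and every sequence of dot-product heads of size at most $M$ equipped with $U$.
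\end{theorem}

The metric confines each token to a cell of a randomly shifted grid by tilting its query inward near the walls. The difficulty is that the step $\eta$ need not be small. If the tilt ever made another token as attractive as the token itself, one layer could throw it out of its cell. Step~4 below shows that this never happens.

\begin{proof}
Constants in $O(\cdot)$ are absolute, and $c>0$ is a sufficiently small absolute constant.

\medskip\noindent\textit{Step 1: the metric.} Set
\[
\alpha=\frac\gamma{6Ld},\quad
\Lambda=\frac{16\sqrt d}{\alpha\delta},\quad
\kappa=\frac{\alpha\sigma^2}{128\Lambda^2\sqrt d},\quad
\theta=\frac{c\,\eps\kappa\sigma}{\Lambda d},\quad
D=\theta\sqrt d,\quad J=\frac\Lambda{\alpha\theta}.
\]
Then $D\le\min(\eps,\delta/2)$, $D^2\le\alpha\theta$ and $\Lambda D\le c\kappa\sigma$. With $M'=M+1$, choose $K$ polynomially large so that
\begin{equation}\label{eq:K}
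\frac{2M'+\log L}K\le c\kappa\sigma,\qquad
\bar w:=Le^{2M'-K\sigma/4}\le\frac{c\kappa\sigma\theta}J .
\end{equation}
Let $\varphi$ be the $1$-periodic piecewise linear function with nodes
\[
\varphi(\alpha)=\Lambda,\qquad\varphi(2\alpha)=\varphi(1-2\alpha)=0,\qquad\varphi(1-\alpha)=-\Lambda .
\]
For $\omega$ uniform in $[0,\theta)^d$, and with $\varphi$ applied coordinatewise, define
\[
f(x)=\varphi\big((x-\omega)/\theta\big),\qquad a(x)=K\big(x+P_xf(x)\big).
\]
Apply Lemma~\ref{lem:simulate} with $\zeta=1$.

To bound the size of the MetricNet, note that $a(x)\cdot x=K$. Each coordinate of $U$ in \eqref{eq:U} is therefore a sum of $O(d)$ functions of at most two coordinates of $x$, with polynomial bounds and Lipschitz constants. Extend each function periodically. By Jackson's theorem it is approximated to inverse polynomial accuracy by a trigonometric polynomial of polynomial degree and coefficients. Each term of that polynomial is a function of one linear form, so piecewise linear interpolation approximates it with polynomially many ReLU units. Finally, $\mathrm{SiLU}(nt)/n$ is within $1/n$ of $\mathrm{ReLU}(t)$.

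\medskip\noindent\textit{Step 2: the invariant.} With probability at least $1-6\alpha Ld=1-\gamma$, all coordinates of all vectors $(x_i^{(0)}-\omega)/\theta$ have fractional part in $[3\alpha,1-3\alpha]$. Assume this from now on. Within the grid cube of $x_i^{(0)}$, the \emph{cell} of token $i$ is the box where the fractional parts lie in $[\alpha,1-\alpha]$. Its \emph{core} is the box where they lie in $[2\alpha,1-2\alpha]$. The cell has diameter at most $D$, and on it
\[
f=-\nabla V,\qquad V(x)=\tfrac J2\dist(x,\text{core})^2 .
\]
The function $V$ is convex on $\R^d$ and its gradient is $J$-Lipschitz.

Define
\[
g(x,y;u)=1-x\cdot y-u\cdot P_xy,\qquad g_{ij}=g\big(x_i,x_j;f(x_i)\big).
\]
The function $g$ is affine and $1$-Lipschitz in $u$. For $|u|\le\Lambda$ it is $O(\Lambda)$-Lipschitz in $x$ and $y$. We have $g_{ii}=0$, and up to row constants the scores are $-Kg_{ij}+e_{ij}$ with $|e_{ij}|\le M'$. We prove by induction that at every layer
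\begin{equation}\label{eq:invariant}
\text{every token lies in its cell, and } g_{ij}\ge\sigma/4\text{ for all }i\ne j .
\end{equation}
This implies the theorem. At layer $0$ we have $f(x_i)=0$, so $g_{ij}\ge\sigma$.

Assume \eqref{eq:invariant} at layers $0,\dots,\ell$. At these layers the margin is at least $\delta/2$, and the update of token $i$ is
\begin{equation}\label{eq:step}
x_i^+-x_i=w\,P_{x_i}\sum_{j\ne i}\pi_jx_j+O(w^2),\qquad
w=\eta\sum_{j\ne i}A_{ij}\le\bar w,
\end{equation}
where $\pi$ is row $i$ of $A$ conditioned on $j\ne i$. By \eqref{eq:softmax} and \eqref{eq:K},
\begin{equation}\label{eq:nearmin}
\sum_{j\ne i}\pi_jg_{ij}\le\min_{j\ne i}g_{ij}+c\kappa\sigma .
\end{equation}

\medskip\noindent\textit{Step 3: tokens stay in their cells.} Let $x$ be token $i$ at a layer $\le\ell$, let $x^0=x_i^{(0)}$, and write $f=f(x)$. If $P_xf\ne0$, the margin gives $j\neq i$ with $P_xf\cdot x_j\ge\frac\delta2|P_xf|$. Since $g_{ij}>0$, the left side is less than $2$. Hence $|P_xf|\le4/\delta$.

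In each coordinate where $f$ is nonzero, $x^0-x$ has the same sign as $f$ and absolute value at least $\alpha\theta$. Also $|x\cdot(x^0-x)|=\frac12|x^0-x|^2$. Therefore
\[
\alpha\theta|f|\le f\cdot(x^0-x)\le|P_xf|\,D+\tfrac12|f|D^2 .
\]
Using $D^2\le\alpha\theta$, we obtain
\begin{equation}\label{eq:fbound}
|f|\le\frac{8\sqrt d}{\alpha\delta}=\frac\Lambda2 .
\end{equation}
So $x$ is within $\alpha\theta/2$ of the core. The step \eqref{eq:step} is shorter than $\alpha\theta/2$, and every token is still in its cell at layer $\ell+1$.

\medskip\noindent\textit{Step 4: the gaps stay open.} Fix $i$. Write $x^k=x_i^{(k)}$ and $f^k=f(x^k)$, and let $G^k$ be $\min_{j\ne i}g_{ij}$ at layer $k$. Let $m\le\ell$ be the last layer with $G^m\ge\sigma/2$, and put
\[
\Phi(x)=V(x)+(1-\kappa)f^m\cdot x .
\]
We claim that $\Phi(x^{k+1})\le\Phi(x^k)$ for $m<k\le\ell$. Let $y=x_j^{(k)}$ with $j\ne i$. All tokens remain in their cells, and $g$ is affine in its last argument, so
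\[
g\big(x^k,y;(1-\kappa)f^m\big)=\kappa\,g(x^k,y;0)+(1-\kappa)\,g(x^k,y;f^m)
\ge\frac\sigma2+\frac{\kappa\sigma}2-O(\Lambda D).
\]
On the other hand,
\[
\nabla\Phi(x^k)\cdot P_{x^k}y=g(x^k,y;f^k)-g\big(x^k,y;(1-\kappa)f^m\big).
\]
Average over $j$ with weights $\pi_j$. By \eqref{eq:nearmin} and $G^k<\sigma/2$, the average is at most $-\kappa\sigma/4$. Since $|\nabla\Phi(x^k)|\le\Lambda\le J$, equation \eqref{eq:step} gives
\[
\Phi(x^{k+1})-\Phi(x^k)\le w\big(-\kappa\sigma/4+O(J\bar w)\big)\le0,
\]
as claimed.

The single step from $m$ to $m+1$ increases $\Phi$ by at most $O(J\bar w)\le\kappa\Lambda D/2$. With $x'=x^{\ell+1}$ and \eqref{eq:fbound}, it follows that
\[
V(x')-V(x^m)-\nabla V(x^m)\cdot(x'-x^m)=\Phi(x')-\Phi(x^m)+\kappa f^m\cdot(x'-x^m)\le\kappa\Lambda D .
\]
For a convex function with $J$-Lipschitz gradient, the left side is at least $|\nabla V(x')-\nabla V(x^m)|^2/(2J)$ \cite[Theorem~2.1.5]{nesterov}. Thus
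\[
|f^{\ell+1}-f^m|^2\le2J\kappa\Lambda D=\sigma^2/64 .
\]
We conclude that $G^{\ell+1}\ge G^m-\sigma/8-O(\Lambda D)\ge\sigma/4$, which completes the induction.
\end{proof}

\begin{remark}
The metric does not depend on $\eta$. Letting $\eta\to0$ with a shared head gives the same conclusion for \eqref{eq:ode}. In particular, a rank-one metric repairs the head $\beta\,x\cdot y$, which on its own collapses almost every input. The entries of $A^{(\ell)}$ are bounded below throughout, so the products $A^{(\ell)}\cdots A^{(0)}$ still converge to rank one. With normalization, that convergence does not force the representation to collapse.
\end{remark}

\subsection{The Threshold at \texorpdfstring{$L=2d$}{L=2d}}

\begin{corollary}[Sharp Threshold]\label{cor:threshold}
Let $d\ge2$, and fix any rule for the steps.
\begin{enumerate}[label=(\alph*)]
\item If $X$ has a density on $\Sph^L$, then
\[
\sup\ \Pr\Big[\inf_\ell\EffRank(X^{(\ell)})>1\Big]=\Pr[X\in\Omega].
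\]
The supremum is the same over all uniformly bounded sequences of scores and over single rank-one Riemannian heads shared by all layers.
\item For independent uniform tokens this value is $\Pr[\mathrm{Bin}(L-1,\frac12)\ge d]$. For fixed $\epsilon_0>0$ and $d\to\infty$, it tends to $0$ if $L\le(2-\epsilon_0)d$ and to $1$ if $L\ge(2+\epsilon_0)d$.
\item If $(2+\epsilon_0)d\le L\le d^{O(1)}$, there is a shared rank-one head, with width and weights polynomial in $d$, such that with probability $1-o(1)$ over uniform tokens
\[
\|X^{(\ell)}-X\|\le1/d\quad\text{and}\quad\EffRank(X^{(\ell)})\ge d/3\qquad\text{for all }\ell .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Proposition~\ref{prop:hemi} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:preserve} with $\delta,\sigma,\gamma$ small and $\eps=\delta/2$, and fix the random shift by Fubini's theorem. A configuration of margin at least $\delta/2$ has all $d$ singular values at least $\delta/2$, so its effective rank is bounded away from $1$.

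(b) Wendel's theorem \cite{wendel} states that the tokens lie in a common hemisphere with probability $2^{-(L-1)}\sum_{k<d}\binom{L-1}k$.

(c) Obtain $X$ by normalizing the rows of a standard Gaussian $L\times d$ matrix $Z$. Let $\mathcal U$ be the set of unit vectors in $\R^L$ with nonnegative entries, and let $z\in\R^L$ be standard Gaussian. Gordon's min--max inequality \cite{gordon} gives
\[
\mathbb E\min_{|v|=1}\max_{u\in\mathcal U}u^\top Zv\ \ge\ \mathbb E\max_{u\in\mathcal U}u\cdot z-\sqrt d\ =\ (1+o(1))\sqrt{L/2}-\sqrt d .
\]
The min--max is $1$-Lipschitz in $Z$, so with high probability it exceeds $c\sqrt L$ for some $c=c(\epsilon_0)>0$. Since $\|u\|_1\le\sqrt L$, this gives $\max_j(Zv)_j\ge c$ for every unit $v$.

With high probability, all rows of $Z$ also have norm $(1+o(1))\sqrt d$, all inner products of distinct tokens are at most $\frac12$, and $\|Z\|_{\mathrm{op}}\le(1+o(1))(\sqrt L+\sqrt d)$. Thus $\delta(X)\ge c/(2\sqrt d)$. Apply Theorem~\ref{thm:preserve} with $\eps=\gamma=1/d$, and again fix the shift. Since $\|X^{(\ell)}-X\|_{\mathrm{op}}\le\sqrt L/d$,
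\[
\EffRank(X^{(\ell)})\ge\frac{(1-o(1))\,d}{(1+\sqrt{d/L})^2}\ge\frac d3 .\qedhere
\]
\end{proof}

\subsection{Flat Heads Cannot Preserve Their Inputs}

For every $\eps$, Theorem~\ref{thm:preserve} gives a shared head that preserves nearly all of $\Omega$ to accuracy $\eps$. Lowering the temperature of an ordinary head does not achieve this.

\begin{proposition}[Flat Lower Bound]\label{prop:flat}
Fix $d,L\ge2$. There is a constant $C$ such that for every dot-product head shared by all layers, every constant step $\eta\le\frac12$, and uniform $X$,
\[
\Pr\Big[\sup_\ell\|X^{(\ell)}-X\|\le\eps\Big]\le C\eps\qquad\text{for all }\eps>0 .
\]
The same holds for Riemannian heads of any fixed rank and MetricNet width, including constant metrics, with $C$ depending also on the rank and width.
\end{proposition}

\begin{proof}
For $\eta\le\frac12$ the argument of $N$ in \eqref{eq:layer} never vanishes, so the layer map $\Psi$ is real analytic on $\Sph^L$. By Proposition~\ref{prop:hemi} it is not the identity. Let $\psi$ be a coordinate of $\Psi(X)-X$ that is not identically zero. Its zero set $\mathcal Z$ has dimension less than $L(d-1)$.

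As the weights and $\eta$ vary, these zero sets belong to a family definable in the real exponential field, which is o-minimal \cite{wilkie}. In a uniformly bounded definable family, each set of dimension at most $k$ is covered by $O(\eps^{-k})$ balls of radius $\eps\le1$, with a constant independent of the set \cite{yomdin}. Hence the $\eps$-neighborhood of $\mathcal Z$ has measure $O(\eps)$.

If $X$ lies outside this neighborhood, then $\psi$ has constant sign and is bounded away from zero on the closed $\eps$-ball around $X$. One coordinate of the orbit then advances by at least a fixed amount per layer until the orbit leaves the ball.
\end{proof}

\section{Universality: One Head at Infinite Depth}
\label{sec:universal}

Theorem~\ref{thm:preserve} avoids collapse by holding the tokens still. We now show that a head can instead carry out an arbitrary context-dependent computation and hold the result.

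\begin{theorem}[Universality of a Single Head]\label{thm:universal}
Let $d\ge4$ and $L\ge d+2$. Let $F:\Omega\to\Omega$ be a Borel map that commutes with permutations of the tokens. Let $X$ be a random element of $\Omega$ whose tokens are almost surely distinct. For every dot-product head and every $\eps>0$, there are a rank-one MetricNet $U$ and numbers $\eta_0,T>0$ with the following property. If every layer uses this head equipped with $U$, with a constant step $\eta\le\eta_0$, then
\[
\Pr\Big[\ \|X^{(\ell)}-F(X)\|\le\eps\ \text{ for all }\ell\ge T/\eta\ \Big]\ge1-\eps .
\]
\end{theorem}

\begin{remark}
Taking $F(X)=-X$ shows that purely attractive averaging can send every token to its antipode and keep it there. The restriction to $\Omega$ is necessary apart from the boundary $\{\delta=0\}$ and collapsed outputs. By Proposition~\ref{prop:hemi}, inputs of negative margin collapse, and no orbit can remain sufficiently near a non-collapsed target of negative margin.
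\end{remark}

A token has no memory except its position, and the head does not know the layer index. We therefore encode both the context and the time in the position. Each token is first led to a nearby \emph{station}. There, its direction of motion under one fixed query reveals which other stations are occupied, and sorts it into a thin channel reserved for that context. The channel leads to its target. Long windings in the channels act as delays, which keep the tokens in step so that they always surround the origin.

\subsection{Steering and Channels}

Until the last step we work with \eqref{eq:ode} and scores $a(x)\cdot y$. We identify $\Sph$ minus a pole with $\R^n$, $n=d-1\ge3$, by stereographic projection. This map is conformal and its inverse is $2$-Lipschitz. Distances below are measured in $\R^n$, and the construction takes place in a bounded region. For a unit vector $\nu$ based at a point of $\R^n$, let $\tilde\nu$ be the unit tangent vector of $\Sph$ in the corresponding direction.

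Suppose that the margin is at least $\delta_0$, that $K\ge2\log L/\delta_0$, and that $a(x_i)=K\tilde\nu$. By \eqref{eq:softmax}, $\dot x_i\cdot\tilde\nu\ge\delta_0/2$, and clearly $|\dot x_i|\le1$. The position $\xi\in\R^n$ of the token therefore satisfies
\begin{equation}\label{eq:steer}
\dot\xi\cdot\nu\ge c_0,\qquad|\dot\xi|\le C_0,
\end{equation}
with positive constants depending only on $\delta_0$ and the region. We choose them with room to spare, so that \eqref{eq:steer} survives small perturbations of the scores. We will prescribe a continuous \emph{steering direction} $\nu$ on a compact set.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\frac12]$, $\chi'<0$ on $(\frac12,1)$, and $\chi=0$ on $[1,\infty)$. Consider a smooth embedded arc, parametrized by arc length $s\in[s_-,s_+]$ with $s_-\ge0$, that begins with a straight piece. Let $z\in\R^{n-1}$ be the normal coordinate in a parallel frame. Let $\beta(s)\ge0$ be smooth and vanish outside the straight piece. We call the solid $|z|\le\beta(s)$ around this piece the \emph{inlet}, and assume that the rest of the arc avoids it.

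For small $\rho>0$ the tube $|z|\le\rho+\beta(s)$ is embedded. On it we set
\[
W=s\,\chi\Big(\frac{|z|}{\rho+\beta(s)}\Big),\qquad\nu=\frac{\nabla W}{|\nabla W|}\quad\text{where }W>0 .
\]
Given $w_0>0$ with $w_0\ge s_-$, the \emph{channel} is the set $\{W\ge w_0\}$.

\begin{lemma}[Progress in a Channel]\label{lem:channel}
There are $\kappa,C>0$, depending only on $c_0$, $C_0$, $s_-$ and the inlet, such that the following holds for all sufficiently small $\rho$. A path that starts in the straight part of the channel and obeys \eqref{eq:steer} stays in the channel until it reaches $s=s_+$. Until then, at time $t$,
\[
w_0(1+t)^\kappa\le W\le s\le C(1+t).
\]
\end{lemma}

\begin{proof}
For small $\rho$ we have $|\nabla s|\le2$, which gives the upper bound. Differentiating $W$ in $s$ at fixed $z/(\rho+\beta)$ gives $W/s$. The corresponding vector has length at most $C_1=2+\max|\beta'|$, so $|\nabla W|\ge W/(C_1s)$. Hence
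\[
\dot W\ge c_0|\nabla W|\ge\frac{c_0W}{C_1C(1+t)},
\]
which gives the lower bound. The path cannot leave through the side or the rear of the tube, because $W\le s_-\le w_0$ there.
\end{proof}

The constants do not depend on the rest of the arc or on $\rho$. We may therefore choose the length of a channel \emph{after} computing the times at which it will be used.

\subsection{Proof of Theorem~\ref{thm:universal}}

\paragraph{Step 1: reduction to finitely many inputs.}
The set $\Omega$ is connected. Indeed, it is the image under row normalization of the set of $L\times d$ matrices with zero column sums, rank $d$, and no zero row. Since $L-1\ge d+1$, this set is a vector space minus an algebraic subset of codimension at least two.

The event in the theorem is invariant under permutations, so we may assume that the law of $X$ is too. Choose the pole so that almost surely no token of $X$ or $F(X)$ lies on it. The set $\Omega'$ of configurations in $\Omega$ that avoid the pole is still open and connected. By Lusin's theorem there is a compact permutation-invariant $\mathcal K_0\subset\Omega'$, of probability at least $1-\eps/2$, on which the tokens are distinct and $F$ is continuous with values in $\Omega'$. Choose a compact connected $\mathcal K\subset\Omega'$ containing $\mathcal K_0\cup F(\mathcal K_0)$. Then choose $\delta_0>0$ and $0<r<\eps/28$ so that:
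\begin{itemize}[leftmargin=*]
\item configurations within $10r$ of $\mathcal K$ have margin at least $\delta_0$;
\item the tokens of each configuration in $\mathcal K_0$ are more than $2r$ apart;
\item configurations in $\mathcal K_0$ within $2r$ of each other have images under $F$ within $\eps/2$ on $\Sph^L$.
\end{itemize}

Apply the Vitali--Besicovitch covering theorem to the sum of the laws of the tokens, using balls with null boundary. It gives finitely many disjoint closed balls $\mathcal D$ of radius at most $r$, with smaller concentric closed balls $\mathcal D'$, such that the following holds with probability at least $1-\eps$: the input lies in $\mathcal K_0$ and each token lies in some $\mathcal D'$. Call such inputs \emph{admissible}, and discard balls that no admissible input uses.

In each $\mathcal D$ choose a \emph{station} $c\in\operatorname{int}\mathcal D\setminus\mathcal D'$. The tokens of an admissible input lie in $L$ different balls. The corresponding set $\mathcal T$ of stations is its \emph{type}.

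\paragraph{Step 2: one query identifies the type.}
View the stations as points of $\Sph$. Choose them generically, so that for each station $c$ the other stations satisfy two conditions. The vectors $P_cy$ are pairwise linearly independent, and $P_c(y+y')$ determines the unordered pair $\{y,y'\}$, with $y=y'$ allowed.

Suppose that the tokens sit exactly at the stations of a type $\mathcal T\ni c$. Under a query $a\perp c$, the velocity of the token at $c$ is a positive multiple of
\[
v_{\mathcal T}(a)=\sum_{y\in\mathcal T\setminus\{c\}}e^{a\cdot y}P_cy .
\]
Let $\mathcal T'\ni c$ be another type, and pick $y\in\mathcal T\setminus\mathcal T'$ and $y'\in\mathcal T'\setminus\{c\}$. In the wedge product $v_{\mathcal T}\wedge v_{\mathcal T'}$, the exponential $e^{a\cdot(y+y')}$ occurs exactly once, with coefficient $P_cy\wedge P_cy'\ne0$. Distinct exponentials are linearly independent. So the wedge product is a nonzero analytic function on $c^\perp$ and vanishes only on a null set.

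By Fubini's theorem in polar coordinates, we can fix $K\ge2\log L/\delta_0$ and unit directions $\nu_c$ such that, at each $c$, the vectors $v_{\mathcal T}(K\tilde\nu_c)$ are pairwise non-parallel. We take $\nu_c$ so close to the outward radial direction of $\mathcal D$ that $\mathcal D'$ lies strictly behind the hyperplane $\Pi_c$ through $c$ with forward normal $\nu_c$.

By \eqref{eq:steer}, the velocity in $\R^n$ for type $\mathcal T$ is a positive multiple of $\nu_c+u_{c,\mathcal T}$ for some $u_{c,\mathcal T}\perp\nu_c$, which we call its \emph{slope}. Choose $\theta>0$ so that slopes of different types at the same station are at least $10\theta$ apart. By continuity there are small open balls $\mathcal B_c\subset\mathcal D$, centered at the stations and with closures disjoint from $\mathcal D'$, with the following property.
\begin{quote}
$(*)$ If each ball $\mathcal B_y$, $y\in\mathcal T$, contains one token, and the token in $\mathcal B_c$ is steered in direction $\nu_c$, then its slope is within $\theta/4$ of $u_{c,\mathcal T}$.
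\end{quote}
Under small perturbations of the query, $(*)$ holds with $\theta/2$. We write $\frac12\mathcal B_c$ for the concentric ball of half the radius.

\paragraph{Step 3: incoming channels.}
In each $\mathcal D$ choose an inlet, with $s_-=0$, whose interior contains $\mathcal D'$. Take it inside $\operatorname{int}\mathcal D$, strictly behind $\Pi_c$, and away from $\mathcal B_c$. There is a $w_0>0$, independent of $\rho$, with $W\ge w_0$ on $\mathcal D'$. Continue the arc, inside $\operatorname{int}\mathcal D$ and behind $\Pi_c$, until it is in $\frac12\mathcal B_c$, say at parameter $s_*$.

With the constants of Lemma~\ref{lem:channel}, choose $T_0$ so that $w_0(1+T_0)^\kappa\ge s_*$ for every ball. Now let each arc wind inside $\frac12\mathcal B_c$, strictly behind $\Pi_c$, and end at $c$ with a short straight piece in direction $\nu_c$. Wind enough that its total length $\bar s$ exceeds $C(1+T_0)+1$. By the lemma, no token reaches the last unit of length before time $T_0$. From time $T_0$ on, every token in such a channel has $s\ge W\ge s_*$ and lies in $\mathcal B_c$.

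Extend the coordinates $(s,z)$ of the final straight piece forward. The \emph{sensor} is the cylinder
\[
\bar s\le s\le\bar s+\mu,\qquad|z|\le\big(\max_{\mathcal T}|u_{c,\mathcal T}|+5\theta\big)\mu,
\]
with $\mu>0$ so small that it lies in $\frac12\mathcal B_c$. On it we set $\nu=\nu_c$.

To join the channel to the sensor, take $\rho$ much smaller than $\theta\mu$. On the thin cylinder $\bar s-\rho\le s\le\bar s$, $|z|\le\theta\mu/2$, redefine
\[
W=s\big[\chi(|z|/\rho)+\vartheta(s)\big(1-\chi(|z|/\rho)\big)\big],
\]
where $\vartheta$ is smooth and nondecreasing, equal to $0$ near $\bar s-\rho$ and to $1$ near $\bar s$. For small $\rho$ this cylinder meets no earlier part of the tube. We still have $W\le s$, and $\partial_sW>0$ wherever $W>0$. So the direction $\nabla W/|\nabla W|$ is continuous on $\{W\ge w_0\}$.

That direction equals $\nu_c$ near $s=\bar s$, and also wherever $|z|>\rho$ in this cylinder. By \eqref{eq:steer}, an excursion into $|z|>\rho$ lasts at most $\rho/c_0$. Hence a token keeps $|z|\le\rho(1+C_0/c_0)<\theta\mu/2$ until it enters the sensor. While $(*)$ applies, it then leaves the sensor through the \emph{exit disc}
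\[
s=\bar s+\mu,\qquad|z-\mu u_{c,\mathcal T}|\le\theta\mu .
\]
Since $|\nabla W|$ is bounded below on each channel, this happens before a time $T_1\ge T_0$ that does not depend on the admissible input.

\paragraph{Step 4: outgoing channels.}
For each type choose an admissible input $X_{\mathcal T}$, and label its tokens by their stations. Since $\mathcal K$ is connected, it contains a chain
\[
X_{\mathcal T}=Y_0,\ Y_1,\ \dots,\ Y_m=F(X_{\mathcal T})
\]
in which consecutive configurations are within $r$. By repeating terms we use the same $m\ge2$ for all types. Write $y_{k,c}$ for the token of $Y_k$ labeled $c$.

For each pair $(c,\mathcal T)$ with $c\in\mathcal T$ we build a channel with $s_-=w_0=1$. Its inlet is short, starts at the center of the exit disc, and points along $\nu_c$. We take $\beta\le2\theta\mu$, with equality near $s=1$. These inlets are disjoint. The channel meets the sensor in a disc that contains the exit disc and on which $W=1$ and $\nu=\nu_c$, so the steering directions agree.

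Let $\kappa,C$ now be constants from Lemma~\ref{lem:channel} valid for all these inlets. Set $s_0=1$ and $t_0=T_1$, and choose increasing sequences recursively with
\begin{equation}\label{eq:clock}
s_{k+1}>C(1+t_k),\qquad t_{k+1}=T_1+s_{k+1}^{1/\kappa}\qquad(0\le k\le m).
\end{equation}
Continue each inlet to an arc on $[1,s_{m+1}+1]$ with three properties:
\begin{enumerate}[label=(\roman*)]
\item on $[s_0,s_1]$ it lies in $\frac12\mathcal B_c$;
\item on $[s_k,s_{k+1}]$ it lies within $5r$ of $y_{k,c}$ for $1\le k\le m$, and on its last unit of length it lies within $5r$ of $y_{m,c}$;
\item it stays ahead of the sensor while in its own ball $\mathcal D$, and after leaving that ball it meets none of the balls.
\end{enumerate}

Such arcs exist when the differences $s_{k+1}-s_k$ are large enough. Leave $\mathcal D$ in the forward direction and follow the polygon $y_{0,c},\dots,y_{m,c}$. Detour around each ball along a slightly larger sphere, which displaces the route by less than $3r$. Then add windings to reach the prescribed lengths. Since $n\ge3$, general position makes the arcs embedded and pairwise disjoint. Choose their tubes thin enough to be disjoint, to satisfy (iii), and to satisfy (i) and (ii) with $\mathcal B_c$ and $6r$.

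We close off each tube on its last unit of length. There we replace the factor $s$ in $W$ by a smooth function $\psi(s)\le s$ that equals $s$ near $s_{m+1}$, has exactly one critical point, and vanishes at the end. At a critical point of $W$ with $W>0$ we must have $\chi=1$ and $\psi'=0$, and hence $W>s_{m+1}$. So we can steer along $\nabla W$ on the compact set $\{1\le W\le s_{m+1}\}$.

\paragraph{Step 5: the tokens stay in step.}
We have defined a continuous field $\nu$ on a compact set. Extend $K\tilde\nu$ to $\Sph$ by Tietze's theorem, and let $a$ be a sufficiently close smooth approximation. Consider the solution of \eqref{eq:ode} from an admissible input of type $\mathcal T$. As long as it is within $10r$ of $\mathcal K$, the bounds \eqref{eq:steer} hold, and we have the following.
\begin{itemize}[leftmargin=*]
\item On $[0,T_0]$, each token is in its incoming channel.
\item On $[T_0,T_1]$, each token is in its ball $\mathcal B_c$. This holds in the incoming channel and the sensor by Step~3, and in the outgoing channel because $s\le C(1+T_1)<s_1$. So $(*)$ applies whenever a token is in a sensor. By time $T_1$, each token has entered the outgoing channel $(c,\mathcal T)$.
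\item On $[t_k,t_{k+1}]$ with $0\le k<m$, Lemma~\ref{lem:channel} and \eqref{eq:clock} give $s_k\le W\le s<s_{k+2}$ for every token. The configuration is therefore within $7r$ of $Y_k$.
\end{itemize}
In the first two cases the configuration is within $2r$ of the input. So it stays within $7r$ of $\mathcal K$, and by continuity the description holds up to time $t_m$. At that time every token has $W\ge s_m$ in its outgoing channel.

\paragraph{Step 6: discrete layers and infinite depth.}
Apply Lemma~\ref{lem:simulate} to $a(x)-Bx-b$. It gives a rank-one MetricNet whose scores are within $\zeta$ of $a(x)\cdot y$, up to row constants. One layer \eqref{eq:layer} is then an Euler step for our smooth equation, with error $O(\eta\zeta+\eta^2)$. By Gr\"onwall's inequality, if $\zeta$ and $\eta_0$ are small, every token has $W>s_{m-1}$ at layer $\lfloor t_m/\eta\rfloor$. This is uniform over admissible inputs.

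Whenever all tokens have $W\ge s_{m-1}$, the configuration is within $7r$ of $Y_m$, so \eqref{eq:steer} holds. If a token has $s_{m-1}\le W\le s_{m+1}$, the next layer increases $W$ by at least $c_0\eta|\nabla W|-O(\eta^2)$. This is positive for small $\eta_0$, by compactness. If it has $W>s_{m+1}$, one small step cannot bring $W$ below $s_{m-1}$. So all tokens keep $W\ge s_{m-1}$ at all later layers.

The configuration therefore remains within $14r<\eps/2$ of $F(X_{\mathcal T})$ on $\Sph^L$. With tokens labeled by stations, $X$ is within $2r$ of $X_{\mathcal T}$, so $F(X)$ is within $\eps/2$ of $F(X_{\mathcal T})$. The theorem follows with $T=t_m$. \qed

\section{Related Work}

\paragraph{Rank collapse.}
Dong et al.\ \cite{dong} proved cubic contraction for dot-product attention. Wu et al.\ \cite{wu} proved exponential collapse for bounded dot-product scores and general masks, and Carreira-Perpi\~n\'an \cite{meanshift} found a cubic rate for Gaussian blurring mean shift. Proposition~\ref{prop:pure} extends these ideas to arbitrary smooth scores. Its sharpness example uses the summable-leakage idea of \cite[Proposition~3.7]{song}.

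\paragraph{Consensus on spheres.}
Almost-sure collapse for isotropic scores is due to \cite{markdahl,criscitiello,perspective}. Geshkovski et al.\ \cite{perspective} already combined the hemisphere condition with Wendel's theorem as a sufficient condition for collapse. Corollary~\ref{cor:threshold} supplies the converse.

\paragraph{Examples without collapse.}
Wu et al.\ \cite{wu} showed that LayerNorm and suitable value matrices prevent collapse on a set of inputs of positive measure under a causal mask. Yi \cite{yi} constructed stable causal configurations held apart by the scores, also with non-identity values. With identity values, collapse can fail on the circle at sufficiently negative inverse temperature \cite{circle}, and nonsymmetric scores admit rotating triangles \cite{alpay}. Sidorenko and Thunberg \cite{sidorenko} found attracting rotations for consensus with fixed directed weights. These works exhibit particular non-collapsing states. Our theorems cover nearly every input for which non-collapse is possible, and prescribe the output.

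\paragraph{Universal approximation.}
Yun et al.\ \cite{yun} introduced the scheme of quantizing the input, identifying its context, and looking up the output, which Section~\ref{sec:universal} follows in outline. Their construction, the interpolation results of \cite{measure}, and the looped Transformers of \cite{looped} use feed-forward layers and trainable values, and read the output at a prescribed depth. In Theorem~\ref{thm:universal} the MLP affects only the softmax weights of one fixed head, and the output persists at all later depths.

\paragraph{Nonlinear queries and pinning.}
Karbevski \cite{karbevski} studied nonlinear query maps empirically. Our proofs use the metric only through Lemma~\ref{lem:simulate}, so both theorems also hold for scores $a(x)\cdot y$ with an MLP $a$. Trapping by fine-scale oscillations is familiar from gradient flows of wiggly energies \cite{wiggly}, and randomly shifted grids are a standard device in geometric algorithms.

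\section{Discussion and Conclusion}

\subsection{Limitations of the Current Theory}

\begin{itemize}[leftmargin=*]
\item \textbf{Masks.} The positive results concern unmasked attention. With a causal mask and identity values, the continuous-depth model collapses almost surely for any fixed smooth scores \cite{causal}.
\item \textbf{Tied projections.} Lemma~\ref{lem:simulate} uses different matrices $W_Q$ and $W_K$ and the constant coordinate supplied by LayerNorm. We do not know whether the threshold is attained with $W_Q=W_K$.
\item \textbf{Size and training.} Theorem~\ref{thm:preserve} uses polynomially large weights and nearly diagonal attention. Theorem~\ref{thm:universal} requires a small step and gives no useful bound on width or depth. Neither says that training finds these metrics.
\item \textbf{Flat heads.} Proposition~\ref{prop:flat} rules out accurate preservation by a shared flat head. It does not say that every flat head collapses, and it does not cover layer-dependent heads.
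\end{itemize}

\subsection{Conclusion}

Without normalization, averaging makes the tokens merge whatever bounded metric is used. With normalization, it imposes one constraint: tokens that enter an open hemisphere collapse. Outside that region, a single rank-one Riemannian head can preserve the representation or transform it as prescribed, and can hold the result at every later depth. For random inputs, the boundary between the two regimes is $L=2d$.

\end{document}
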